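# Coresets for Slabs and Cylinders: The Exact Dependence on the Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a finite set in $\mathbb R^d$ with arbitrary real coordinates and spread at most $\Phi$. A subset $Q$ is a coreset if, whenever $k$ slabs of any widths cover $Q$, their $\varepsilon$-expansions cover $P$. For fixed $d\ge2$, $k\ge 2$ and $0<\varepsilon<1$, we determine the worst-case size of a smallest coreset up to a constant factor. It is $\Theta(\log^{k-1}\Phi)$ in the plane, and $\Theta(\Phi^{d-2}\log^{k-2}\Phi)$ for $d\ge3$. We obtain tight bounds for cylinders around flats of every positive dimension as well. We also show that polylogarithmic coresets exist for $k$ annuli in the plane under bounded spread, and for $k$ slabs in $\mathbb R^d$ when all but one of the coordinates are bounded integers.

## 1 Introduction

Let $1\le \ell\le d-1$. Given an $\ell$-dimensional flat $H$ in $\mathbb R^d$ and $r\ge0$, the *$\ell$-cylinder* with axis $H$ and radius $r$ is $\mathrm{Cyl}(H,r)=\{x:\mathrm{dist}(x,H)\le r\}$. For $\ell=d-1$ it is called a *slab*. If $S=\mathrm{Cyl}(H,r)$, we write $tS$ for $\mathrm{Cyl}(H,tr)$, and call $(1+\varepsilon)S$ the *$\varepsilon$-expansion* of $S$.

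A subset $Q$ of a finite set $P$ is a *$(k,\varepsilon)$ coreset* for $\ell$-cylinders if, whenever $k$ such cylinders cover $Q$, their $\varepsilon$-expansions cover $P$. The radii of the cylinders may differ. The *spread* of $P$ is its diameter divided by its smallest interpoint distance. We regard $d$ and $k$ as constants, and take logarithms to base 2.

For one cylinder there are coresets whose size does not depend on $P$ [1]. The same holds for $k$ cylinders around lines if the radii are required to be equal [2]; see [7] for recent work on two equal strips. With arbitrary radii, Har-Peled [10] showed that even two slabs in the plane may force a coreset to keep almost every point.

Edwards and Varadarajan [8] recovered coresets of size $(\log\Delta/\varepsilon)^{O(1)}$ by assuming that the coordinates are integers in $[-\Delta,\Delta]$. Their theorem underlies the coresets for integer projective clustering in [9, 15]. Tukan et al. [14] improved the dependence on the dimension, again for integer points.

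Edwards and Varadarajan also asked whether bounded spread could replace integrality. They answered with $n$ points in $\mathbb R^3$, of spread $O(n)$, all of which are needed for two slabs. That example uses its third coordinate only to keep the points apart. Is the third dimension necessary? And where bounded spread fails, how badly does it fail?

Rounding to a grid does not settle this, since arbitrarily thin slabs detect arbitrarily small perturbations. As far as we know, the only upper bound in terms of the spread $\Phi$ has been the packing bound $O(\Phi^d)$. The two examples above give lower bounds of $\Omega(\log\Phi)$ and $\Omega(\Phi)$. Our main result answers both questions.

**Theorem 1.** *Fix $k\ge2$ and $1\le\ell\le d-1$. For $\Phi\ge2$ let*
$$B(\Phi)=\begin{cases}\log^{k-1}\Phi&\text{if }\ell=1,\\ \Phi^{\ell-1}\log^{k-2}\Phi&\text{if }\ell\ge2.\end{cases}$$

*(a) For $0<\varepsilon<1$, every set of $n$ points in $\mathbb R^d$ with spread at most $\Phi$ has a $(k,\varepsilon)$ coreset for $\ell$-cylinders of size $O(B(\Phi)/\varepsilon^{dk})$. Given $\Phi$, it can be computed with $O(n(B(\Phi)/\varepsilon)^{O(1)})$ real arithmetic operations.*

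*(b) For all sufficiently large $\Phi$, there is a set of $\Omega(B(\Phi))$ points in $\mathbb R^d$ with spread at most $\Phi$, no proper subset of which is a $(k,\varepsilon)$ coreset for $\ell$-cylinders for any $\varepsilon<1$.*

Thus bounded spread is enough for slabs in the plane, and for cylinders around lines in every dimension. Each further dimension of the axis costs a factor of about $\Phi$. The example of [8] turns out to be optimal for two slabs in $\mathbb R^3$. For $\ell=1$, the theorem also contains the integer case, with exponent $k-1$; the exponent in [8] grows exponentially with $k$.

We do not claim that the dependence on $\varepsilon$ is optimal. The hidden constants come from Ramsey's theorem and are very large.

The proof in [8] uses integrality to ensure that no nondegenerate simplex spanned by $P$ is too small. Our second result shows that it suffices to control one facet of each simplex.

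**Theorem 2.** *Let $P\subset\mathbb R^d$ be a finite set of diameter at most $\Psi$, where $\Psi\ge2$. Suppose that, for $2\le j\le d$, every nondegenerate $j$-simplex with vertices in $P$ has a facet of $(j-1)$-dimensional volume at least $1/\Psi$. Then, for $0<\varepsilon<1$, $P$ has a $(k,\varepsilon)$ coreset for slabs of size $O((\log\Psi/\varepsilon)^{O(1)})$.*

An *annulus* is a planar set $\{x: |\,\|x-o\|-R\,|\le w\}$ with $0\le w\le R$. Its $\varepsilon$-expansion replaces $w$ by $(1+\varepsilon)w$.

**Corollary 1.** *(a) A finite set in $\mathbb R^d$ whose first $d-1$ coordinates are integers in $[-\Delta,\Delta]$, $\Delta\ge2$, has a $(k,\varepsilon)$ coreset for slabs of size polynomial in $\log\Delta/\varepsilon$. The last coordinate may take arbitrary real values.*

*(b) A planar set of spread at most $\Phi$ has a $(k,\varepsilon)$ coreset for annuli of size polynomial in $\log\Phi/\varepsilon$.*

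By Har-Peled's example, part (a) fails if two coordinates are unrestricted.

**Technique.** As in [8], we pass from $k$ to $k-1$ by finding a subset that one of the cylinders either misses or, after expansion, covers. The new point is that such a subset can be found by paying for only one scale, the distance to an $(\ell-1)$-flat. The spread limits this distance to $O(\log\Phi)$ relevant dyadic ranges.

Distances to an $\ell$-flat obey no such limit, and we only compare them with one another. To do so we extract a well-ordered sequence from a sample of constant size. This use of Ramsey's theorem is in the spirit of Bukh and Matoušek [5].

**Why is the bound tight?** We prove Theorem 1(b) by nesting the examples of [8, 10]. Let $J=\{1,\dots,L\}^{k-2}\times\{1,\dots,M\}$, ordered lexicographically. For $i\in J$ and $1\le t\le k-1$, put $e_t(i)=(t-1)L+i_t$. This is strictly increasing in $t$. Define
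$$x(i)=\sum_{t=1}^{k-1}4^{-e_t(i)},\qquad y(i)=4^{\mathrm{rank}(i)-|J|},\qquad p_i=(x(i),y(i),s(i_{k-1})),$$
where $s$ takes values in $[0,1]^{\ell-1}$ and is chosen below. The points lie in the unit cube of $\mathbb R^{\ell+1}\subseteq\mathbb R^d$. Our axes will be hyperplanes of $\mathbb R^{\ell+1}$.

Fix $i$. The cylinder with axis $y=0$ and radius $y(i)/4$ contains all earlier points. For each $t$, consider the cylinder with axis $x=\sum_{u<t}4^{-e_u(i)}$ and radius
$$4^{-e_t(i)}/3=\sum_{e>e_t(i)}4^{-e}.$$
It contains every later point whose index first differs from $i$ in position $t$. These $k$ cylinders cover all points except $p_i$, whose distance from each axis is at least three times the radius. Hence every coreset contains $p_i$.

The same calculation gives $x(i)-x(j)\ge\frac23 4^{-e_t(i)}$ when $j>i$ first differs from $i$ in position $t$. Take $g=\lfloor\Phi/(2\sqrt d)\rfloor$ and $L=\lfloor(\log_4g)/(k-1)\rfloor$. If $\ell=1$, let $M=L$. If $\ell\ge2$, let $M=g^{\ell-1}$, and let $s$ enumerate $\{1/g,2/g,\dots,1\}^{\ell-1}$. In both cases all interpoint distances are at least $2/(3g)$. So the spread is at most $\Phi$, and $|J|=\Omega(B(\Phi))$.

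Section 2 collects the geometric tools. Section 3 derives Theorem 1(a) from a lemma that is proved in Section 4. Section 5 proves Theorem 2 and Corollary 1.

## 2 Preliminaries

We write $\mathrm{Aff}(X)$ for the affine hull of $X$, and $X+y$ for $X\cup\{y\}$. For a set $X$ of $j+1$ points, $\mathrm{vol}(X)$ is $j!$ times the $j$-dimensional volume of its convex hull. A single point has $\mathrm{vol}=1$, and
$$\mathrm{vol}(X+y)=\mathrm{vol}(X)\,\mathrm{dist}(y,\mathrm{Aff}(X))\qquad(y\notin X).$$
A set is *separated* if its interpoint distances are at least 1. An unqualified "cylinder" is an $\ell$-cylinder.

For a finite nonempty set $A$ and $0\le j<d$, let $r_j(A)$ be the least $r$ such that $A$ lies within distance $r$ of some $j$-flat. These radii are monotone in $A$, and $r_0(A)\ge\dots\ge r_{d-1}(A)$. The following facts are standard.

**Proposition 1.** *There is a constant $c_0\ge1$, depending only on $d$, for which the following hold.*

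1. *If $X$ consists of $j+2$ affinely independent points and each of its $(j+1)$-subsets has $\mathrm{vol}\le v$, then $r_j(X)\ge \mathrm{vol}(X)/((j+2)v)$.*
2. *For $j\le d$, every $(j+1)$-subset $X$ of $A$ has $\mathrm{vol}(X)\le c_0\,r_0(A)\cdots r_{j-1}(A)$.*
3. *If $A$ is separated, then $|A|\le c_0\prod_{j=0}^{d-1}(1+r_j(A))$.*
4. *For $0<\delta<1$, $A$ can be partitioned into $O(\delta^{-d})$ parts so that, for every flat $H$, the function $\mathrm{dist}(\cdot,H)$ varies by at most $\delta\max_{a\in A}\mathrm{dist}(a,H)$ on each part.*

*Proof.* A $(j+1)$-dimensional ball of radius $\rho$ has a diameter orthogonal to any given $j$-flat. It therefore has a point at distance at least $\rho$ from that flat. In (1), all altitudes are at least $\mathrm{vol}(X)/v$. So the simplex contains such a ball, of the stated radius, around its centroid.

By John's theorem [12], there are a point $o$ and a possibly degenerate box $R=-R$ with $o+cR\subseteq\mathrm{conv}(A)\subseteq o+R$, where $c=d^{-3/2}$. Let $a_1\ge\dots\ge a_d$ be its half side lengths. The observation about balls gives $a_{j+1}\le r_j(A)/c$. Now (2) follows from the Cauchy–Binet formula, and (3) by covering the box with cubes of diameter $1/2$.

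For (4), let $\mu=\max_{a\in A}\mathrm{dist}(a,H)$. The component orthogonal to $H$ of any vector in $cR$ has length at most $\mu$. So it suffices to cover $o+R$ by translates of $(c\delta/2)R$. ∎

An $(\ell+1)$-subset $Z$ of $A$ is a *$\beta$-frame* of $A$ if $\mathrm{vol}(Z)>0$ and $\mathrm{vol}(X)\le\beta\,\mathrm{vol}(Z)$ for every $(\ell+1)$-subset $X$ of $A$. It is then also a $\beta$-frame of every set between $Z$ and $A$. Frames play the role that large simplices play in [4, 8]. They allow us to compare two cylinders.

**Lemma 1.** *Let $Z$ be a $\beta$-frame of $A$. Suppose that $Z\subseteq \mathrm{Cyl}(H,r)$, and that $A$ lies in some cylinder of radius $r'$. Then every point of $A$ is within distance $(\ell+2)\beta(r+r')$ of $H$.*

*Proof.* Let $y\in A\setminus Z$, and write its orthogonal projection onto $\mathrm{Aff}(Z)$ as an affine combination $y^*=\sum_{z\in Z}\lambda_zz$. Projection does not increase volume, so
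$$|\lambda_z|\le\mathrm{vol}((Z\setminus\{z\})+y)/\mathrm{vol}(Z)\le\beta.$$
The displacement of a point from its projection onto $H$ is an affine function of the point. Hence $\mathrm{dist}(y^*,H)\le(\ell+1)\beta r$.

If $y\ne y^*$, Proposition 1(1) applied to $Z+y$ gives $r'\ge\|y-y^*\|/((\ell+2)\beta)$. The triangle inequality finishes the proof. ∎

## 3 The Coreset Construction

Scale the input $P$ so that it is separated and has diameter at most $\Phi$. Say that $W$ is a *$(k,\delta)$ witness* for a point $p\notin W$ if, whenever $k$ cylinders cover $W$, their $\delta$-expansions cover $p$. The construction rests on the following lemma.

**Lemma 2.** *There is a constant $\kappa$, and for $0<\delta<1$ an integer $N(\delta)=O(B(\Phi)/\delta^{dk})$, with the following property. Every separated set of $N(\delta)$ points with diameter at most $\Phi$ contains a point $p$ and a $(k,\delta)$ witness for $p$ of size at most $\kappa$.*

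Let $\theta=\kappa/(\kappa+1)$ and $T=\lceil\log_{1/\theta}n\rceil$. Starting from $P_0=P$, we perform $T$ rounds, with error parameters
$$\delta_t=\frac{\varepsilon}{8\min(t,\,T+1-t)^2}\qquad(1\le t\le T).$$
Summable error schedules are familiar from the construction of $\varepsilon$-approximations [6].

**Round $t$:** Initially all points of $P_{t-1}$ are unmarked. While at least $N(\delta_t)$ points are unmarked, take $N(\delta_t)$ of them, and find among them a point $p$ and a witness $W$ as in Lemma 2. Mark the points of $W$, and delete $p$. The points that survive the round form $P_t$.

The output is $Q=P_T$.

### Running Time and Size

Each step uses up at most $\kappa+1$ unmarked points and deletes one. Hence $|P_t|\le\theta|P_{t-1}|+N(\delta_t)$. Put $N=2B(\Phi)/\varepsilon^{dk}$. Then
$$|Q|\le\theta^Tn+O(N)\sum_{t=1}^T\theta^{T-t}(T+1-t)^{2dk}=O(N).$$

The assertion that $W$ is a $(k,\delta)$ witness for $p$ is a first-order formula over the reals of constant length. By quantifier elimination it can be tested with $O(1)$ arithmetic operations and comparisons. A step of round $t$ therefore takes $(Nt)^{O(1)}$ time by exhaustive search.

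The round has at most $|P_{t-1}|\le\theta^{t-1}n+O(Nt^{2dk})$ steps. Summing over $t$ gives a total of $nN^{O(1)}+(NT)^{O(1)}=nN^{O(1)}$.

### Proof of Coreset Property

No witness point is deleted in the round in which it is marked. So $P_t$ is a $(k,\delta_t)$ coreset of $P_{t-1}$. If $k$ cylinders cover $Q$, they therefore cover $P$ once their radii are multiplied by $\prod_t(1+\delta_t)$. Since $\sum_t\delta_t\le\varepsilon/2$, this product is at most $e^{\varepsilon/2}\le1+\varepsilon$. This proves Theorem 1(a), given Lemma 2.

## 4 Finding a Redundant Point

Define
$$V(A)=\prod_{j=0}^{\ell-2}(1+r_j(A)),\qquad D(A)=\frac{|A|}{V(A)}.$$
We call $D(A)$ the *density* of $A$. For $\ell=1$ it is simply $|A|$. A set is *balanced* if none of its nonempty subsets has larger density. Passing to a densest subset is a standard way to rule out concentration near flats.

Let $W$ and $A$ be disjoint. We say that $W$ *$C$-guards* $A$ if any $k$ cylinders that cover $W$ include a cylinder $S$ with $S\cap A=\emptyset$ or $A\subseteq CS$.

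**Lemma 3.** *There are constants $D_0,C\ge1$ and $c>0$ with the following property. Every separated, balanced set $P$ with $D(P)\ge D_0$ has subsets $W$ and $A$ such that $W$ $C$-guards $A$,*
$$|W|=k(\ell+1)+1,\qquad\text{and}\qquad |A|\ge\frac{c\,|P|}{1+\log\mathrm{diam}(P)}.$$

*Proof.* We first fix the constants. Let $K=k(\ell+1)+1$. By Ramsey's theorem, choose $n_0$ so that every 2-coloring of the $(\ell+3)$-subsets of an $n_0$-set has a monochromatic set of size $K+\ell+2$.

Let $m_0=\ell+1$. For $i\ge1$, choose $m_i$ so that every $(\ell+1)$-coloring of the $\ell$-subsets of an $(m_i-\ell-1)$-set has a monochromatic set of size $m_{i-1}$. Put $m=m_{n_0}$, and
$$\eta=\frac1{4\ell m^{\ell+1}},\quad \beta=\frac{(\ell+1)c_0}{\eta^{\ell-1}},\quad \beta'=\frac{2c_0\beta^2}{\eta^{\ell-1}},\quad\gamma=(\ell+2)\beta',\quad C=\gamma(2\gamma^2+1).$$
Lemma 1 holds with the factor $\gamma$ for both $\beta$-frames and $\beta'$-frames. Write $r_j=r_j(P)$ and $U=r_0\cdots r_{\ell-2}$, an empty product being 1.

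**Stage 1: A generic sample.** Proposition 1(3) gives $D(P)\le c_0(1+r_{\ell-1})^d$. So if $D_0$ is large, then $r_j\ge1/\eta$ for all $j\le\ell-1$. Put $s_j=\eta r_j$ for $j\le\ell-2$, and $s_{\ell-1}=1$.

Let $j\le \ell-1$, and let $X$ be the set of points of $P$ at distance less than $s_j$ from a given $j$-flat. We claim that $|X|\le2\eta|P|$. We may assume $X\ne\emptyset$. For $j\le\ell-2$, balance gives
$$\frac{|X|}{|P|}\le\frac{V(X)}{V(P)}\le\frac{1+\eta r_j}{1+r_j}\le2\eta.$$
For $j=\ell-1$, Proposition 1(3) gives $|X|\le c_02^dV(P)\le c_02^d|P|/D_0$. This suffices when $D_0$ is large.

Draw $m$ points of $P$ independently and uniformly. For each $j\le\ell-1$ and each sequence of $j+2$ distinct positions, consider the event that the last point is at distance less than $s_j$ from the affine hull of the others. There are at most $\ell m^{\ell+1}$ such events, each of probability at most $2\eta$. So at least half of the tuples in $P^m$ avoid all of them. Call these tuples *generic*.

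The points of a generic tuple are distinct. Moreover, for any $\ell$ of them, forming a set $F$, and any other point $q$ of the tuple,
$$\mathrm{vol}(F)\ge\eta^{\ell-1}U\qquad\text{and}\qquad\mathrm{dist}(q,\mathrm{Aff}(F))\ge1.\tag{1}$$

**Stage 2: Ordering the sample.** We show that a generic tuple contains distinct points $y_1,\dots,y_{n_0}$ with the following property.

> $(*)$ Every $(\ell+1)$-subset whose last element is $y_i$ is a $\beta$-frame of $\{y_1,\dots,y_i\}$.

Let $I_{n_0}$ be the set of all $m$ points. For $i=n_0,\dots,1$, given a set $I_i$ of size $m_i$, let $Z$ be an $(\ell+1)$-subset of $I_i$ of largest volume. This volume is positive by (1). Parts (1) and (2) of Proposition 1 give
$$r_{\ell-1}(Z)\ge\frac{\mathrm{vol}(Z)}{(\ell+1)c_0U}.$$
So for every $\ell$-subset $F$ of $I_i\setminus Z$, some $z\in Z$ is at least this far from $\mathrm{Aff}(F)$. By (1), $\mathrm{vol}(F+z)\ge\mathrm{vol}(Z)/\beta$. Color $F$ by one such $z$.

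Let $I_{i-1}\subseteq I_i\setminus Z$ be a monochromatic set of size $m_{i-1}$, and let $y_i$ be its color. The points $y_1,\dots,y_{i-1}$ will be chosen from $I_{i-1}$, so $(*)$ holds.

**Stage 3: A dichotomy.** Color an $(\ell+3)$-subset of the sequence *red* if, for every cylinder $S$ containing its last $\ell+2$ points, its first point lies in $CS$. Otherwise color it *blue*. Pass to a monochromatic subsequence, and rename it $y_1,\dots,y_{K+\ell+2}$. Property $(*)$ is inherited.

In the red case, put $q=y_1$ and $W=\{y_2,\dots,y_{K+1}\}$. Then
$$q\in CS\quad\text{for every cylinder $S$ containing $\ell+2$ points of $W$.}\tag{2}$$

In the blue case, put $W=\{y_1,\dots,y_K\}$ and $q=y_{K+1}$. Let $Z$ consist of the last $\ell+1$ points, let $H=\mathrm{Aff}(Z)$, and write $h(x)=\mathrm{dist}(x,H)$. By $(*)$, $Z$ is a $\beta$-frame of the whole sequence.

For $i\le K$, the set $Z\cup\{y_i,y_{i+1}\}$ is blue. So some cylinder $S$, of radius $r$ say, contains $Z+y_{i+1}$ and has $y_i\notin CS$. We apply Lemma 1 twice.

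- Since $Z\subseteq\mathrm{Cyl}(H,0)$ and $Z+y_{i+1}\subseteq S$, we have $h(y_{i+1})\le\gamma r$.
- Since $Z\subseteq S$ and $Z+y_i\subseteq\mathrm{Cyl}(H,h(y_i))$, we have $Cr<\gamma(r+h(y_i))$. That is, $h(y_i)>2\gamma^2r$.

Therefore
$$h(y_i)\ge2\gamma\, h(y_{i+1})\qquad(1\le i\le K).\tag{3}$$

**Stage 4: From one point to many.** For each generic tuple, record the color and the positions of $y_1,\dots,y_{K+\ell+2}$ within the tuple. There are at most $2m^m$ records. So one record is shared by at least $|P|^m/(4m^m)$ tuples.

By averaging, we can fix the entries in all positions except that of $q$, so that the tuple is generic and has this record for at least $|P|/(4m^m)$ choices of $q$. Let $A_0$ be the set of these choices. The ordered set $W$ is now fixed and is disjoint from $A_0$. In the blue case, $H$ is fixed too.

In the red case, take $A=A_0$. Among any $k$ cylinders covering $W$, one contains $\ell+2$ of its points. So (2) proves the lemma.

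**Stage 5: The blue case.** Let $F_0=\{y_1,\dots,y_\ell\}$. By (1), the distances of the points of $A_0$ from $\mathrm{Aff}(F_0)$ lie in $[1,\mathrm{diam}(P)]$. Let $A$ consist of the points in the most popular dyadic range $[t,2t)$. Then $A$ has the required size.

We claim that $F+q$ is a $\beta'$-frame of $W\cup A$, for every $q\in A$ and every $\ell$-subset $F$ of $W$. By $(*)$, $F_0+q$ is a $\beta$-frame of $W+q$. So every point of $W$ is within $2\beta t$ of $\mathrm{Aff}(F_0)$, and $r_{\ell-1}(W\cup A)\le2\beta t$. By Proposition 1(2), every $(\ell+1)$-subset of $W\cup A$ has $\mathrm{vol}\le2c_0\beta Ut$. On the other hand, $(*)$ and (1) give
$$\mathrm{vol}(F+q)\ge\mathrm{vol}(F_0+q)/\beta\ge\eta^{\ell-1}Ut/\beta.$$
The claim follows.

Now let $k$ cylinders cover $W$. One of them, $S$, contains $\ell+1$ points $x_0,\dots,x_\ell$ of $W$, listed in the order of the sequence. Let $r$ be its radius. If $S$ misses $A$, there is nothing to prove.

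Otherwise take $q\in S\cap A$, and consider the frame $Z'=\{x_1,\dots,x_\ell,q\}$. By (3), the cylinder $S'=\mathrm{Cyl}(H,h(x_1))$ contains $Z'\cup A$. Since $Z'\subseteq S'$ and $Z'+x_0\subseteq S$, inequality (3) and Lemma 1 give
$$2\gamma\, h(x_1)\le h(x_0)\le\gamma(h(x_1)+r).$$
So $h(x_1)\le r$; in other words, $S$ is at least as thick as $S'$.

Finally, apply Lemma 1 with $Z'\subseteq S$ and $Z'\cup A\subseteq S'$. It gives $A\subseteq2\gamma S\subseteq CS$. ∎

*Proof of Lemma 2.* Let $P$ be separated, with diameter at most $\Phi$. We show by induction on $k$ that $P$ contains a point with a $(k,\delta)$ witness of constant size, provided that
$$\begin{aligned}|P|&\ge b_1\delta^{-d}&&\text{if }k=1,\\ D(P)&\ge b_k\delta^{-dk}\log^{k-1}\Phi&&\text{if }k\ge2,\ \ell=1,\\ D(P)&\ge b_k\delta^{-dk}\log^{k-2}\Phi&&\text{if }k\ge2,\ \ell\ge2.\end{aligned}$$
Here the $b_k$ are sufficiently large constants. Since $V(P)\le(1+\Phi)^{\ell-1}$, this implies the lemma.

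For $k=1$, let $W_0\subseteq P$ span a simplex of largest volume in $\mathrm{Aff}(P)$. The barycentric coordinates of all points of $P$ lie in $[-1,1]$. So any cylinder $S$ containing $W_0$ has $P\subseteq(d+1)S$. Partition $P$ by Proposition 1(4), with parameter $\delta/(d+1)$. Some part contains two points $p,p'\notin W_0$, and $W_0+p'$ is a witness for $p$.

For $k\ge2$, replace $P$ by a subset of largest density, which is balanced. Take $W$ and $A$ from Lemma 3. Partition $A$ by Proposition 1(4), with parameter $\delta/C$, and let $A'$ be the largest part. Then
$$|A'|=\Omega\!\left(\frac{\delta^d|P|}{1+\log\mathrm{diam}(P)}\right).\tag{4}$$

As $V(A')\le V(P)$, we get $D(A')=\Omega(\delta^dD(P)/\log\Phi)$. This gives the hypothesis for $k-1$, except when $k=2$ and $\ell\ge2$. In that case
$$V(P)\ge1+r_0(P)\ge\tfrac12\bigl(1+\log\mathrm{diam}(P)\bigr).$$
So (4) gives $|A'|=\Omega(\delta^dD(P))$, which is the hypothesis for $k=1$.

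Thus $A'$ contains a point $p$ with a $(k-1,\delta)$ witness $W'$ of constant size. We check that $W\cup W'$ is a $(k,\delta)$ witness for $p$. Given $k$ cylinders that cover it, let $S$, of radius $r$, be the one supplied by the guard property.

If $S$ misses $A'$, the other $k-1$ cylinders cover $W'$, and their $\delta$-expansions cover $p$. If $S$ meets $A'$, then $A\subseteq CS$. The distance to the axis of $S$ then varies by at most $\delta r$ on $A'$, and so $p\in(1+\delta)S$. ∎

The proof of Theorem 1 is now complete.

## 5 Simplices with One Large Facet

We use two known results. The first is due to Alon et al. [3]. Suppose that a graph has $s$ points of a fixed-dimensional Euclidean space as vertices, and that adjacency is semi-algebraic of constant description complexity. Then the graph has a clique or an independent set of size $s^{\Omega(1)}$.

The second is the net theorem [11]. Given a probability measure and a set system of constant VC-dimension, some $O(u\log u)$ points meet all members of measure at least $1/u$, for $u\ge2$.

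*Proof of Theorem 2.* A *comatching* of size $s$ consists of points $p_1,\dots,p_s\in P$ and $k$-tuples of slabs $\mathcal S_1,\dots,\mathcal S_s$. We require that $\mathcal S_i$ cover every $p_j$ with $j\ne i$, and that its $\varepsilon$-expansion miss $p_i$. We first bound $s$.

Color each pair $i<j$ by $(a,b)$, where $a$ indexes the first slab of $\mathcal S_j$ containing $p_i$, and $b$ indexes the first slab of $\mathcal S_i$ containing $p_j$. Each color class is a semi-algebraic graph on the tuples $(i,p_i,\mathcal S_i)$. At most $k^2$ applications of [3] give a monochromatic subsequence of length $s^{\Omega(1)}$. Each of its points lies outside the $\varepsilon$-expansion of a single slab that contains all its predecessors. The same holds for its successors.

We may assume that the length is a power of 3 and at least $3^{d+1}$. As long as the middle third spans a smaller flat than the whole sequence, replace the sequence by its middle third. This happens at most $d$ times. We end with thirds $X_1,X_2,X_3$ that lie in a $j$-flat spanned by $X_2$, where $j\ge1$.

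By hypothesis, $X_2$ spans a $(j-1)$-simplex of volume at least $1/\Psi$. (For $j=1$, take any point.) Let $y$ be the point of the sequence farthest from the affine hull of this simplex, at distance $h>0$. Reversing the sequence if necessary, assume that $y\in X_1\cup X_2$. Then $\mathrm{conv}(X_1\cup X_2)$ has $j$-dimensional volume at least $h/(j\Psi)$. The hull of the whole sequence has volume at most $2h(2\Psi)^{j-1}$.

Add the points of $X_3$ in order. When $q$ is added, the current hull $G$ lies in a slab whose $\varepsilon$-expansion misses $q$. The homothet $q+\frac\varepsilon3(G-q)$ lies in the new hull and is disjoint from that slab. So the volume grows by a factor of at least $1+(\varepsilon/3)^j$. Hence $|X_3|=O(\varepsilon^{-d}\log\Psi)$. It follows that there is no comatching of size $s_0$, for some $s_0\ge2$ polynomial in $\log\Psi/\varepsilon$.

We finish with a reduction of the kind used for $k$-center by Kluk et al. [13]. Let $\mathcal R$ consist of the sets $P\setminus\bigcup\mathcal S$, over all $k$-tuples $\mathcal S$ whose $\varepsilon$-expansion fails to cover $P$. This system has constant VC-dimension. Any subset of $P$ meeting all its members is a coreset.

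For each member of $\mathcal R$, fix a defining tuple and a point missed by its expansion. Suppose that, under some distribution on $\mathcal R$, every point belonged to a random member with probability less than $1/s_0^2$. By the union bound, $s_0$ independent members would give a comatching with positive probability. So no such distribution exists.

By the minimax theorem, some distribution on $P$ gives every member of $\mathcal R$ measure at least $1/s_0^2$. The net theorem yields a coreset of size $O(s_0^2\log s_0)$. ∎

*Proof of Corollary 1.* (a) Invertible affine maps preserve slabs and their expansions. We may therefore scale the last coordinate into $[-1,1]$. A nondegenerate $j$-simplex has $j$ vertices whose projections to the first $d-1$ coordinates are affinely independent. The Gram determinant of the projected edge vectors is a positive integer. So the corresponding facet has volume at least $1/d!$, and Theorem 2 applies with $\Psi=O(\Delta)$.

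(b) Assume that $P$ is separated, contains the origin, and has diameter at most $\Phi$. Lift each point $p$ to $(p,\|p\|^2)$. The lifted set is separated and has diameter $O(\Phi^2)$.

A translation and a shear of norm $O(\Phi)$ take any lifted triangle to one with vertices $0$, $(u,\|u\|^2)$ and $(v,\|v\|^2)$. Here $u$ and $v$ are differences of the original points. Twice its area is at least
$$\bigl\|\,\|v\|^2u-\|u\|^2v\,\bigr\|=\|u\|\,\|v\|\,\|u-v\|\ge1.$$
So every lifted triangle has area $\Omega(\Phi^{-2})$. Theorem 2 applies with $\Psi=O(\Phi^2)$, and we use it with error $\delta=\varepsilon^2/4$.

An annulus is given by $|\,\|x-o\|^2-R^2-w^2\,|\le2Rw$, which is a slab after lifting. Suppose that the lift of $x$ lies in the $\delta$-expansion of this slab, and that $x$ is at distance $e>0$ from the annulus.

If $x$ is beyond the outer circle, then $e\le\delta w$. If $x$ is in the hole, then $e(R-w)\le2\delta Rw$ and $e\le R-w$. In both cases $e^2\le2\delta w(e+w)$, which implies $e\le\varepsilon w$. So $x$ lies in the $\varepsilon$-expansion of the annulus. ∎
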